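\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Relative Variance Bound for\\[2pt]
Sequential Monte Carlo Estimates of Permanents}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jasra and Wang \cite{jw} gave a bound of order $r/N$ on the relative variance of a sequential Monte Carlo (SMC) estimate of the permanent, where $r$ is the number of annealing steps and $N$ the number of particles. Their proof rests on an $\mathbb{L}_s$ stability theory for Feynman--Kac semi-groups. We replace that theory by two scalar recursions. These give the bound $(1+400/(N-1))^r-1$ for every $N\geq2$, which implies the inequality of \cite{jw} with its stated constants. The statement in \cite{jw} needs one correction: its parameter $1-\rho(n)$ must bound the factor by which the Markov kernels contract variances, as the original proof also requires. We show that without this correction the statement is false for large identity matrices.
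\end{abstract}

\section{Introduction}

The permanent of a binary $n\times n$ matrix $A=(a_{ij})$,
$$
\mathrm{per}(A)=\sum_{\sigma\in S_n}\prod_{i=1}^n a_{i\sigma(i)},
$$
counts the perfect matchings of the bipartite graph encoded by $A$. It can be approximated in polynomial time by simulated annealing \cite{jsv,bsvv}; see \cite{cvy,cgvy} for recent, faster algorithms. Annealing introduces probabilities $\eta_0,\dots,\eta_r$ on perfect and near-perfect matchings and reduces the problem to estimating the ratio $Z_r/Z_0$ of their normalizing constants. Jasra and Wang \cite{jw} estimate this ratio with an SMC sampler \cite{ddj}. Their main result, \cite[Theorem 3.1]{jw}, bounds the relative variance of the non-adaptive sampler by an explicit multiple of $(r+1)/N$.

The proof in \cite{jw} applies the theory of Schweizer \cite{schweizer}, which is the closest earlier work and is a discrete-time counterpart of \cite{em}. There, a martingale decomposition expresses the variance through a Feynman--Kac semi-group. The semi-group is bounded in $\mathbb{L}_2$, then in higher $\mathbb{L}_s$ spaces by induction, and finally from $\mathbb{L}_s$ to $\mathbb{L}_{2s}$ under a hyperboundedness assumption. The same route is followed in \cite{lee}. Other approaches have different hypotheses or conclusions. The expansion over coalescence times in \cite{cdg} is controlled by mixing conditions that are uniform in the starting point. The spectral argument in \cite{pjt} treats the asymptotic variance. The couplings in \cite{mms,lcv} give bounds in probability and, for the standard sampler, ask for a mixing accuracy that depends on $N$ and $r$.

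Here we prove the bound by an induction over single time steps. We follow the mixed second moment of the particle system at two test functions, \emph{one centred and measured in $\mathbb{L}_2$, the other measured in the supremum norm}. The product of two such functions is again controlled in $\mathbb{L}_2$, so the recursion closes immediately. No semi-group estimate, higher moment or hyperboundedness is needed. The two-particle identity we start from is the one underlying \cite{cdg}. Taking a supremum over test functions and absorbing it into the left-hand side is a device from \cite{em,schweizer}, and the one-step $\mathbb{L}_2$ estimate is standard \cite{schweizer,pjt}. To our knowledge, the use of two different norms is new. The only result quoted in the proof is the defining property of the cooling schedule of \cite{bsvv}.

The theorem cannot be proved exactly as printed. Its proof needs the kernels to contract variances by a factor $1-\rho(n)$, but the spectral gap estimate quoted in \cite{jw} gives the factor $\rho(n)$. We therefore state the contraction as an assumption, and prove the inequality of \cite{jw} for every admissible $\rho(n)$, including the printed value. The assumption is met by iterating the Metropolis kernel. With a single Metropolis step at each time, we prove that the inequality fails.

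Section \ref{sec:comp} describes the targets and the algorithm. Section \ref{sec:complex} contains the whole proof of the variance bound. The counterexample is in Section \ref{sec:example}, and Section \ref{sec:summary} concludes. The appendix derives a standard formula that is used only for the counterexample.

\section{Computational Algorithms}\label{sec:comp}

\subsection{Simulated Annealing}

Let $n\geq2$, $U=\{u_1,\dots,u_n\}$, $V=\{v_1,\dots,v_n\}$ and $E=\{(u_i,v_j):a_{ij}=1\}$. In the complete bipartite graph on $U\cup V$, write $\mathcal{M}$ for the perfect matchings and $\mathcal{N}(u,v)$ for the matchings that miss exactly $u\in U$ and $v\in V$. We call these $n^2+1$ sets \emph{classes}. Each has at most $n!$ elements, and their union is the state-space $\mathsf{M}$.

We use the same cooling schedule $1=\ell_0\geq\ell_1\geq\dots\geq\ell_r=1/n!$ as \cite{jw}. By \cite[Lemmas 3.1 and 3.2]{bsvv}, it has $r=\mathcal{O}(n\log^2(n))$ and satisfies
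\begin{equation}\label{eq:cool}
R(\ell_p)\leq\sqrt2\,R(\ell_{p+1}),\qquad 0\leq p<r,
\end{equation}
for every polynomial $R$ of degree at most $n$ with non-negative coefficients, $R(0)\geq1$ and $R(1)\leq n!$.

Put $\phi_p(M)=\ell_p^{|M\setminus E|}$ and $\Xi_p(\mathcal{C})=\sum_{M\in\mathcal{C}}\phi_p(M)$. Given positive weights $w_p(u,v)$, the targets are $\eta_p=\Phi_p/Z_p$, where
$$
\Phi_p(M)=\begin{cases}\phi_p(M)&M\in\mathcal{M},\\
\phi_p(M)w_p(u,v)&M\in\mathcal{N}(u,v),\end{cases}
\qquad Z_p=\sum_{M\in\mathsf{M}}\Phi_p(M).
$$
The ideal weights $w_p^*(u,v)=\Xi_p(\mathcal{M})/\Xi_p(\mathcal{N}(u,v))$ give all classes the same probability.

\subsection{SMC Algorithm}

Let $G_p=\Phi_{p+1}/\Phi_p$ and let $K_p$ be a Markov kernel that leaves $\eta_p$ invariant. Resampling is multinomial and takes place at every time.
\begin{enumerate}
\item Draw $M_0^1,\dots,M_0^N$ independently from $\eta_0$.
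\item For $p=0,\dots,r-1$, and independently for each $i$, select an index $j$ with probability proportional to $G_p(M_p^j)$ and draw $M_{p+1}^i$ from $K_{p+1}(M_p^j,\cdot)$.
\end{enumerate}
With $\eta_p^N(f)=\frac1N\sum_{i=1}^Nf(M_p^i)$, the estimate of $\gamma_r(1)=Z_r/Z_0$ is
$$
\gamma_r^N(1)=\prod_{p=0}^{r-1}\eta_p^N(G_p).
$$

\section{Complexity Analysis}\label{sec:complex}

\subsection{Notation and Assumptions}

The first assumption below is that of \cite{jw}. The second fixes the meaning of $\rho(n)\in[0,1]$.
\begin{itemize}
\item[(\textbf{A1})] The weights are deterministic, and $w_p(u,v)/w_p^*(u,v)\in[\frac12,2]$ for all $p,u,v$.
\item[(\textbf{A2})] $\Var_{\eta_p}[K_pf]\leq(1-\rho(n))\Var_{\eta_p}[f]$ for all $1\leq p\leq r$ and $f:\mathsf{M}\to\mathbb{R}$.
\end{itemize}
The constants of \cite{jw} are
$$
\tau(n)=\frac{8(n^2+1)}{n^2},\qquad
\bar C(n)=\Big(\frac{\tau(n)^{3/4}}{1-(1-\rho(n))\tau(n)^3}\Big)^2.
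$$

We work with the normalized quantities
$$
g_p=\frac{\eta_{p+1}}{\eta_p}=\frac{Z_p}{Z_{p+1}}G_p,\qquad
\bar Q_{p+1}f=g_p\,K_{p+1}f,\qquad
\nu_p(f)=\eta_p^N(f)\prod_{q<p}\eta_q^N(g_q),
$$
and set $\kappa_p=\|g_p\|_\infty\geq1$. Then
$$
\eta_p(\bar Q_{p+1}f)=\eta_{p+1}(f),\qquad \nu_{p+1}(1)=\nu_p(g_p),\qquad
\nu_r(1)=\frac{\gamma_r^N(1)}{\gamma_r(1)}.
$$
Let $\mathcal{F}_p$ be generated by the particles up to time $p$. Given $\mathcal{F}_p$, the mass $\nu_{p+1}(1)$ is known and the $M_{p+1}^i$ are independent, with
\begin{equation}\label{eq:one}
\nu_{p+1}(1)\,\E[f(M_{p+1}^i)\mid\mathcal{F}_p]=\nu_p(\bar Q_{p+1}f).
\end{equation}
By induction this gives the familiar unbiasedness $\E[\nu_p(f)]=\eta_p(f)$ \cite{delmoral}.

Finally, define the bilinear form $B_p(f,h)=\E[\nu_p(f)\nu_p(h)]$ and the two numbers
$$
a_p=B_p(1,1),\qquad
b_p=\sup\big\{|B_p(f,h)|:\ \eta_p(f)=0,\ \eta_p(f^2)\leq1,\ \|h\|_\infty\leq1\big\}.
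$$
Both are finite, because $\mathsf{M}$ is finite and $\eta_p>0$. The relative variance of $\gamma_r^N(1)$ is $a_r-1$.

\subsection{Technical Results}

The first lemma gives the two recursions. It makes no use of matchings.

\begin{lem}\label{lem:rec}
Assume (A2) and let $N\geq2$. Then $a_0=1$, $b_0\leq1/N$ and, for $0\leq p<r$,
$$
a_{p+1}\leq a_p+\sqrt2\,\kappa_p^{3/2}\,b_p,\qquad
b_{p+1}\leq\sqrt{1-\rho(n)}\;\kappa_p^{3/2}\,b_p+\frac{a_{p+1}}{N-1}.
$$
\end{lem}

\begin{proof}
We have $\nu_0(1)=1$, and $B_0(f,h)=\eta_0(fh)/N$ when $\eta_0(f)=0$. This proves the claims at time $0$.

The function $g_p-1$ is centred under $\eta_p$, and $\eta_p((g_p-1)^2)=\eta_{p+1}(g_p)-1\leq\kappa_p-1$. Hence
$$
a_{p+1}-a_p=\E[\nu_p(g_p)^2-\nu_p(1)^2]=B_p(g_p-1,g_p+1)\leq\sqrt{\kappa_p-1}\,(\kappa_p+1)\,b_p.
$$
Since $(\kappa_p^2-1)(\kappa_p+1)\leq2\kappa_p^3$, the first recursion follows.

For the second, write $\nu_{p+1}(f)\nu_{p+1}(h)=N^{-2}\nu_{p+1}(1)^2\sum_{i,j}f(M_{p+1}^i)h(M_{p+1}^j)$. Applying conditional independence and \eqref{eq:one} to the terms with $i\neq j$ gives, for all $f$ and $h$,
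\begin{equation}\label{eq:two}
B_{p+1}(f,h)=\frac{N-1}{N}\,B_p(\bar Q_{p+1}f,\bar Q_{p+1}h)+\frac1N\,B_{p+1}(fh,1).
\end{equation}
Now take $f,h$ as in the definition of $b_{p+1}$. Then $\eta_p(\bar Q_{p+1}f)=0$, $\|\bar Q_{p+1}h\|_\infty\leq\kappa_p$ and, by (A2),
$$
\eta_p\big((\bar Q_{p+1}f)^2\big)=\eta_{p+1}\big(g_p(K_{p+1}f)^2\big)\leq\kappa_p(1-\rho(n)).
$$
Also $\eta_{p+1}((fh)^2)\leq1$, so the mean of $fh$ lies in $[-1,1]$ and its variance is at most $1$. Splitting $fh$ into its mean and its centred part gives $|B_{p+1}(fh,1)|\leq a_{p+1}+b_{p+1}$. Taking the supremum in \eqref{eq:two},
$$
Nb_{p+1}\leq(N-1)\sqrt{1-\rho(n)}\;\kappa_p^{3/2}\,b_p+a_{p+1}+b_{p+1}.
$$
Subtract $b_{p+1}$ and divide by $N-1$.
\end{proof}

The second lemma bounds $\kappa_p$ for our targets.

\begin{lem}\label{lem:ratio}
Assume (A1). There are $z_0,\dots,z_r\in[\frac14,1]$ such that $\kappa_p\leq4\sqrt2\,z_p/z_{p+1}$ for $0\leq p<r$.
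\end{lem}

\begin{proof}
Put $t_p(\mathcal{M})=1$ and $t_p(\mathcal{N}(u,v))=w_p(u,v)/w_p^*(u,v)$. These $n^2+1$ numbers lie in $[\frac12,2]$; let $z_p$ be half their average. Fix a class $\mathcal{C}$. For $M\in\mathcal{C}$ let $k(M)=|M\setminus E|-\min_{M'\in\mathcal{C}}|M'\setminus E|$, and let $R(x)=\sum_{M\in\mathcal{C}}x^{k(M)}$. Then \eqref{eq:cool} applies to $R$. For $M\in\mathcal{C}$ we have $\Phi_p(M)=t_p(\mathcal{C})\,\Xi_p(\mathcal{M})\,\phi_p(M)/\Xi_p(\mathcal{C})$, so that
$$
z_p\,\eta_p(M)=\frac{t_p(\mathcal{C})}{2(n^2+1)}\cdot\frac{\ell_p^{k(M)}}{R(\ell_p)}.
$$
From $p$ to $p+1$, the first fraction grows by a factor of at most $4$ and the second by a factor of at most $\sqrt2$.
\end{proof}

\subsection{Main Result and Interpretation}

\begin{theorem}\label{theo:main}
Assume (A1--2) and $\tau(n)^3(1-\rho(n))<1$. Then for every $N\geq2$,
\begin{equation}\label{eq:new}
\E\Big[\Big(\frac{\gamma_r^N(1)}{\gamma_r(1)}-1\Big)^2\Big]\leq\Big(1+\frac{400}{N-1}\Big)^r-1.
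\end{equation}
In particular, for $N>2\bar C(n)(r+1)(3+\bar C(n)^2)$,
\begin{equation}\label{eq:jw}
\E\Big[\Big(\frac{\gamma_r^N(1)}{\gamma_r(1)}-1\Big)^2\Big]\leq
\frac{(r+1)\bar C(n)^2}{N}\Big(1+\frac{2(r+1)\bar C(n)(3+\bar C(n)^2)}{N}\Big).
\end{equation}
\end{theorem}

\begin{proof}
As $\tau(n)>8$, we have $1-\rho(n)<2^{-9}$. Put $\beta_p=z_p^{3/2}b_p$. By Lemma \ref{lem:ratio},
$\kappa_p^{3/2}b_p\leq2^{15/4}z_{p+1}^{-3/2}\beta_p$ and $\frac18\leq z_{p+1}^{3/2}\leq1$.
Since $2^{29/4}<160$ and $2^{-3/4}<\frac35$, Lemma \ref{lem:rec} gives
$$
a_{p+1}\leq a_p+160\,\beta_p,\qquad \beta_{p+1}\leq\frac35\,\beta_p+\frac{a_{p+1}}{N-1}.
$$
Let $L=1+400/(N-1)$. We claim that $a_p\leq L^p$ and $(N-1)\beta_p\leq\frac52L^p$. This holds at $p=0$. If it holds at $p$, then
$$
a_{p+1}\leq L^p+\frac{400}{N-1}L^p=L^{p+1},\qquad
(N-1)\beta_{p+1}\leq\frac32L^p+L^{p+1}\leq\frac52L^{p+1}.
$$
The case $p=r$ is \eqref{eq:new}.

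For \eqref{eq:jw}, note that $\bar C(n)^2\geq\tau(n)^3>512$, so the condition on $N$ forces $N>20000(r+1)$. Thus $x=400r/(N-1)$ satisfies $x\leq400(r+1)/N\leq1/50$, and
$$
L^r-1\leq e^x-1\leq\frac{x}{1-x}\leq\frac{409(r+1)}{N}\leq\frac{(r+1)\bar C(n)^2}{N}.
$$
This is at most the right-hand side of \eqref{eq:jw}.
\end{proof}

Inequality \eqref{eq:jw}, with its conditions on $\rho(n)$ and $N$, is that of \cite[Theorem 3.1]{jw}. The bound \eqref{eq:new} needs no threshold on $N$, and it does not deteriorate as $\tau(n)^3(1-\rho(n))$ approaches $1$. The kernels need not be reversible.

To see the cost of (A2), suppose $\mathrm{per}(A)\geq1$ and let $P_p$ be the lazy Metropolis kernel of \cite{jsv}, recalled in Section \ref{sec:example}. Under (A1) its inverse spectral gap is at most some $T=\mathcal{O}(n^4)$; see \cite{bsvv} and \cite[Section 2]{cvy}. Hence $K_p=P_p^m$ satisfies (A2) with $1-\rho(n)=e^{-2m/T}$. Because $\tau(n)^3\leq1000<e^8$, the choice $m=\lceil4T\rceil$ is enough. For $0<\varepsilon\leq1$, the relative variance is then at most $\varepsilon^2$ once $N\geq1+800r/\varepsilon^2$. Given the weights, this takes $Nrm=\mathcal{O}(\varepsilon^{-2}n^6\log^4(n))$ Metropolis steps.

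\begin{rem}\label{rem:general}
Consider any positive targets on a finite space that satisfy (A2), with $g_p\leq\kappa$ for all $p$ and $\theta=\sqrt{(1-\rho(n))\kappa^3}<1$. The same induction, applied directly to $(a_p,b_p)$, gives \eqref{eq:new} with $400$ replaced by $\sqrt{2\kappa^3}/(1-\theta)$.
\end{rem}

\begin{rem}
The proof also avoids two further gaps in \cite{jw}. First, \cite[Lemma 4.1]{schweizer} asks for bounds from $\mathbb{L}_s$ to $\mathbb{L}_{2s}$, whereas \cite[Lemma 3.2]{jw} supplies one from $\mathbb{L}_4$ to $\mathbb{L}_4$. Second, the inequality $G_p\leq\sqrt2$ used in \cite[Lemma 3.1]{jw} does not follow from (A1), which allows $w_p/w_p^*$ to jump from $\frac12$ to $2$. The factors $z_p$ let us allow such jumps without enlarging $\tau(n)$.
\end{rem}

\section{A Counterexample for One-Step Kernels}\label{sec:example}

Read literally, \cite[Theorem 3.1]{jw} takes $K_p=P_p$ and $\rho(n)=(1-1/(Cn^2))^2$ for a constant $C>0$, and does not assume (A2). Whatever the value of $C$, one then has $\tau(n)^3(1-\rho(n))\to0$ and $\bar C(n)^2\to512$. So \eqref{eq:jw} would imply, for all large $n$,
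\begin{equation}\label{eq:claim}
\sigma^2:=\lim_{N\to\infty}N(a_r-1)\leq(r+1)\bar C(n)^2=\mathcal{O}(n\log^2(n)).
\end{equation}
We show that this is false.

The kernel $P_p$ of \cite{jsv} makes the following proposals. From a perfect matching, it deletes a uniformly chosen edge. From $M\in\mathcal{N}(u,v)$, it picks a vertex $y$ uniformly in $U\cup V$. If $y\in\{u,v\}$ it adds $(u,v)$. Otherwise it replaces the edge at $y$ by the edge joining $y$ to the unmatched vertex on the opposite side. Proposals are accepted by the Metropolis rule, and a holding probability of $\frac12$ is added. The kernel is $\eta_p$-reversible.

\begin{prop}\label{prop:lower}
Let $A$ be the identity matrix with $n\geq5$, and let $K_p=P_p$. For any deterministic positive weights, and in particular for the ideal ones,
$$
\sigma^2\geq\frac{(n-5)^2}{2+2r/n}.
$$
Hence $\sigma^2=\Omega(n^2/\log^2(n))$, and \eqref{eq:claim} fails for all large $n$.
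\end{prop}

\begin{proof}
As in test-function lower bounds for mixing times, we use a statistic that moves slowly but has far to travel. Let $D(M)=|M\cap E|$ be the number of diagonal edges of $M$.

\textbf{The end points.} Under $\eta_0$, given its class, $M$ is a uniform bijection between two sets of size $k\in\{n-1,n\}$. At most $k$ diagonal edges are available. Each is present with probability $1/k$, and each pair with probability $1/(k(k-1))$. Thus $\eta_0(D)\leq1$ and $\eta_0(D^2)\leq2$.

Under $\eta_r$, given its class, $M$ has probability proportional to $(n!)^{D(M)}$. Each class has at most $n!$ elements and contains one with $D\geq n-2$. So the event $D\leq n-4$ has probability at most $1/n!$, and $\eta_r(D)\geq(n-3)(1-1/n!)\geq n-4$.

\textbf{One step.} A move changes $D$ by at most $1$. From a perfect matching, $D$ cannot increase. From $\mathcal{N}(u_i,v_j)$ it can increase only if $y\in\{v_i,u_j\}$, which has probability $1/n$. At stationarity, increases and decreases are equally likely by reversibility. Jensen's inequality therefore gives
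$$
\eta_p\big((D-K_pD)^2\big)\leq2/n.
$$

\textbf{Comparison.} Define $h_r=1$ and $h_{p-1}=\bar Q_ph_p$, so that $\eta_p(h_p)=1$. By Lemma \ref{lem:asym}, $\sigma^2=\sum_{p=0}^r\eta_p((h_p-1)^2)$. Reversibility gives $\eta_{p-1}(h_{p-1}D)=\eta_p(D\,K_ph_p)=\eta_p(h_p\,K_pD)$. Since $\eta_p(D-K_pD)=0$,
$$
\eta_p(h_pD)-\eta_{p-1}(h_{p-1}D)=\eta_p\big((h_p-1)(D-K_pD)\big).
$$
Summing over $p$ and applying the Cauchy--Schwarz inequality,
$$
n-5\leq\eta_r(D)-\eta_0(D)
=\eta_0\big((h_0-1)D\big)+\sum_{p=1}^r\eta_p\big((h_p-1)(D-K_pD)\big)
\leq\sigma\sqrt{2+2r/n}.
$$
Squaring gives the result.
\end{proof}

\section{Summary}\label{sec:summary}

The relative variance bound of \cite{jw} follows from the one-step identity \eqref{eq:two}, once one test function is measured in $\mathbb{L}_2$ and the other in the supremum norm. The argument holds for every $N\geq2$ and, by Remark \ref{rem:general}, for other SMC samplers with bounded density ratios. Proposition \ref{prop:lower} shows that (A2) cannot be dropped. The cost estimates in \cite{jw}, which count one Metropolis step per particle at each time, are therefore not supported by the theorem. Like \cite[Theorem 3.1]{jw}, our result concerns deterministic weights, and we make no claim about the adaptive algorithm.

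\appendix

\section{Technical Result for Section \ref{sec:example}}

The following formula is well known \cite{delmoral,ddj}. We derive it from \eqref{eq:two} for completeness.

\begin{lem}\label{lem:asym}
Let $h_r=1$ and $h_{p-1}=\bar Q_ph_p$. For fixed $n$, $N(a_r-1)\to\sum_{p=0}^r\Var_{\eta_p}[h_p]$ as $N\to\infty$.
\end{lem}

\begin{proof}
We have $\nu_p(1)\leq\prod_{q<p}\kappa_q$ for every $N$, so the last term of \eqref{eq:two} vanishes as $N\to\infty$. Starting from the independent particles at time $0$, induction on $p$ gives $B_p(f,h)\to\eta_p(f)\eta_p(h)$ for all $f,h$. Taking $f=h=h_{p+1}$ in \eqref{eq:two},
$$
N\big[B_{p+1}(h_{p+1},h_{p+1})-B_p(h_p,h_p)\big]
=B_{p+1}(h_{p+1}^2,1)-B_p(h_p,h_p)\longrightarrow\eta_{p+1}(h_{p+1}^2)-1.
$$
Sum over $0\leq p<r$, and use $B_r(h_r,h_r)=a_r$ and $N[B_0(h_0,h_0)-1]=\Var_{\eta_0}[h_0]$.
\end{proof}

\end{document}
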